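\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{array}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}(\mathcal{C})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\large\bf Asymptotic strategy-proofness of arbitrary voting rules: a Gibbard--Satterthwaite bound independent of the numbers of candidates and voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Every voting rule other than a dictatorship or a two-candidate rule can be manipulated. The known lower bounds on how often this happens tend to zero as the number $m$ of candidates grows. They leave open whether some reasonable rule becomes strategy-proof in the limit. We show that, under the impartial culture assumption, none does. If a deterministic single-winner rule is $\varepsilon$-far from every strategy-proof rule, then the expected number of voters who can manipulate it is at least $\gamma\varepsilon^{C}$. Here $\gamma,C>0$ are absolute constants, independent of the numbers of candidates and voters, and neither neutrality nor anonymity is assumed. Consequently, for a fixed number of voters, an anonymous rule that is asymptotically strategy-proof on candidates agrees at almost all profiles with a quota rule between two candidates. We then bound the fraction of $n$-voter profiles at which no new voter can manipulate, a quantity introduced by Dey and Narahari. For every anonymous Pareto efficient rule it is at most $Cm^{-\gamma/n}$. For fixed $n$, the exponent is optimal up to an absolute factor.
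\end{abstract}

\section{Introduction}
A group of agents often has to pick one option from a list much longer than the group itself. A hiring committee reads hundreds of applications, and a meta search engine merges a few rankings of a huge number of pages. A voting rule makes this choice from the rankings that the agents report, so one would like truthful reports to be in the agents' interest. By the Gibbard--Satterthwaite theorem \cite{gibbard,satterthwaite}, this can be guaranteed only if one voter dictates the outcome or at most two candidates can win.

A rule may still be manipulable only \textit{rarely}. The usual benchmark is the impartial culture (IC) assumption, under which the rankings are independent and uniformly distributed. When the candidates are fixed and the number $n$ of voters grows, plurality is manipulable with vanishing probability \cite{slinko}. Dey and Narahari \cite{dn} proposed the opposite limit, in which $n$ is fixed and the number $m$ of candidates grows. This is where computational hardness \cite{btt} could serve as a barrier to manipulation. They called a profile strategy-proof if a \textit{new} voter cannot gain by lying, whatever her preference is. They analyzed plurality, veto, $k$-approval and Borda, and they asked for a general result and for a characterization of the asymptotically strategy-proof rules.

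The quantitative versions of the Gibbard--Satterthwaite theorem do not answer these questions. For three candidates, Friedgut, Kalai, Keller and Nisan \cite{fkkn} bounded the expected number of manipulators from below, independently of $n$. For general $m$, bounds were proved by Dobzinski and Procaccia \cite{dp} for efficient two-voter rules, by Isaksson, Kindler and Mossel \cite{ikm} for neutral rules, and by Mossel and R\'acz \cite{mr} for all rules. Each of the last three bounds decays as a power of $m$. Isaksson et al.\ explicitly left open whether any dependence on $m$ is necessary.

\subsection*{Contributions}
We show that no dependence on $m$ is necessary. All results concern deterministic single-winner rules under IC. The letters $C$ and $\gamma$ denote positive absolute constants, which may change from line to line.
\begin{itemize}
\item If a rule differs from every strategy-proof rule on at least an $\varepsilon$ fraction of the profiles, then the expected number of voters who can manipulate it is at least $\gamma\varepsilon^C$, for all $n$ and $m$ (Theorem~\ref{main}). Thus at least a $\gamma\varepsilon^C/n$ fraction of the profiles is manipulable.
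\item The same bound holds for the manipulations that a voter who knows the other ballots finds by testing $O(nm/\varepsilon^C)$ random ballots (Corollary~\ref{sampling}).
\item For a fixed number of voters, an anonymous rule that is asymptotically strategy-proof on candidates is a two-candidate quota rule, up to a vanishing fraction of the profiles (Corollary~\ref{charact}).
\item If an anonymous rule elects no candidate with probability above $p$, then at most a $2p^{\gamma/n}$ fraction of the $n$-voter profiles is strategy-proof for a new voter (Theorem~\ref{newvoter}). For anonymous Pareto efficient rules this fraction tends to zero whenever $n=o(\log m)$, and the order $\log m$ is optimal. The proof uses a Gibbard--Satterthwaite theorem for anonymous two-voter rules on dense preference domains (Theorem~\ref{domains}).
\end{itemize}
Table~\ref{tab} compares the first result with earlier work. Our exponent $C$ is large, so the earlier bounds remain better when $\varepsilon$ is very small in terms of $n$ and $m$. The papers \cite{ikm,mr} also produce manipulations that reorder only four adjacent candidates, which we do not.

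\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}\hline
Source & Restrictions & Lower bound\\\hline
Friedgut et al. & $m=3$ & $\Omega(\varepsilon^6)$\\\hline
Dobzinski and Procaccia & $n=2$, Pareto efficient & $\Omega(\varepsilon/m^{8})$\\\hline
Isaksson et al. & neutral, $m\ge4$ & $\Omega(\varepsilon^2/(n^3m^{30}))$\\\hline
Mossel and R\'acz & $m\ge 3$ & $\Omega(\varepsilon^{15}/(n^{67}m^{166}))$\\\hline
Theorem~\ref{main} & none & $\Omega(\varepsilon^{C})$\\\hline
\end{tabular}
\medskip
\caption{Expected number of voters who can manipulate a rule at distance $\varepsilon$ from the trivial rules. The class of trivial rules varies slightly between the papers.}\label{tab}
\end{table}

\section{Preliminaries and New Definitions}
Let $\CC=\{c_1,\dots,c_m\}$ be the set of \emph{candidates} and $\LL$ the set of linear orders over $\CC$. A \emph{voting rule} for $n$ voters is a map $f:\LL^n\to\CC$; any tie-breaking is part of the rule. It is \emph{anonymous} if permuting the ballots never changes the winner. It is \emph{Pareto efficient} if it never elects a \emph{dominated} candidate, that is, one whom all voters rank below some common other candidate. For an order $\tau$ and a nonempty $H\subseteq\CC$, the best element of $H$ under $\tau$ is $\tp_\tau H$. We write $\sigma_{-i}$ for the profile $\sigma$ without ballot $i$, and $\mu$ for the uniform measure.

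A \emph{dictatorship} is a rule $\sigma\mapsto\tp_{\sigma_i}H$ with $i$ and $H$ fixed. A \emph{duple} elects one of two fixed candidates $a,b$, and the indicator that $a$ wins is a nondecreasing function of the bits $\one[a\succ_i b]$. An anonymous duple is a \emph{quota rule}. Dictatorships and duples are exactly the strategy-proof rules. We define
\[
\dist(f)=\min_{g\text{ a dictatorship or duple}}\Pr(f\ne g),\qquad
M(f)=\sum_{i=1}^n\Pr(i\text{ can manipulate}),
\]
where voter $i$ \emph{can manipulate} at $\sigma$ if $f(\sigma_i',\sigma_{-i})\succ_i f(\sigma)$ for some $\sigma_i'$.

\subsection{Asymptotic Strategy-proofness and Menus}
\begin{definition}{(Strategy-proof Profile \cite{dn})}
Let $f$ be a rule for $n+1$ voters, $n\ge1$. A profile $\sigma\in\LL^n$ is \emph{strategy-proof} if the last voter cannot manipulate at $(\sigma,\tau)$ for any $\tau\in\LL$. Let $\alpha_n(f)$ be the fraction of such profiles. A sequence of rules $f_m$ with $m$ candidates is \emph{asymptotically strategy-proof on candidates}, for this $n$, if $\alpha_n(f_m)\to1$.
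\end{definition}

The \emph{option set} of a voter consists of the outcomes she can obtain, given the other ballots \cite{bp}. We relax this notion.
\begin{definition}{(Menu System)}
A \emph{menu system} assigns to each voter $i$ a nonempty set $O_i=O_i(\sigma_{-i})\subseteq\CC$. Put $f_i(\sigma)=\tp_{\sigma_i}O_i$. The \emph{defect} of the system for $f$ is $\sum_i\Pr(f\ne f_i)$.
\end{definition}
The option sets form a menu system whose defect is $M(f)$.

We generate a random profile from a matrix $u=(u_{ix})$ of independent uniform numbers in $(0,1)$. Voter $i$ prefers $x$ to $y$ when $u_{ix}>u_{iy}$. Rows are voters and columns are candidates. We write $u^T$ for the columns in $T\subseteq\CC$, and $u_{if}$ for the entry of the winner in row $i$. For a candidate $x$, let $P_x$ be conditional expectation given column $x$ and all the bits $\one[u_{is}>u_{ix}]$. Unmarked norms are $L^2$ norms.

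\subsection{Known Results}
We use the following four results.
\begin{enumerate}
\item[(F1)] \emph{Quantitative Arrow theorem} \cite{keller,mossel}. Let $\Gamma$ be a tournament on three candidates in which each edge is a function of the voters' preferences on that pair. Suppose $\Gamma$ is cyclic with probability $\beta$. Then, outside an event of probability $C\beta^{1/3}$, it agrees with a ranking of one of these types: a fixed voter's ranking, the reverse of a fixed voter's ranking, or a ranking with a fixed candidate always first or always last.
\item[(F2)] \emph{Monotonicity} \cite{gglrs}. Every $G:\{0,1\}^n\to\{0,1\}$ differs from a nondecreasing Boolean function with probability at most $\sum_i\Pr(G(z^{i\to0})>G(z^{i\to1}))$. Here $z$ is uniform, and $z^{i\to b}$ is $z$ with bit $i$ set to $b$.
\item[(F3)] \emph{Hypercontractivity} \cite[Theorem 10.21]{odonnell}. If $\phi$ is a polynomial of degree at most $d$ in independent bits with means in $[q,1-q]$, then $\|\phi\|_4\le(9/q)^{d/4}\|\phi\|$.
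\item[(F4)] \emph{Reverse hypercontractivity} \cite{mos}. Let $\tilde u$ be uniform in $(0,1)^m$, and obtain $u$ by resampling each coordinate independently with probability $\eta>0$. If $\mu(A),\mu(B)\ge\beta$, then $\Pr(\tilde u\in A,u\in B)\ge\beta^{C_\eta}$, where $C_\eta$ depends only on $\eta$.\footnote{This is proved in \cite{mos} uniformly for all finite product spaces. It passes to $(0,1)^m$ by approximating sets with unions of grid cells.}
\end{enumerate}

\section{Results}
In Sections~\ref{sec:two}--\ref{sec:small}, $f$ is a rule for $n$ voters with a menu system of defect at most $\delta\in(0,1]$. We first show that a voter who often has three options is a dictator. If there is no such voter, we show that at most two candidates win often, and then that all the other candidates together win rarely. The last step cannot be a union bound, which would cost a factor of $m$. The proofs of three analytic lemmas and of one construction appear in the appendix.

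\subsection{Two Consequences of a Small Defect}\label{sec:two}
The first lemma gives each set of candidates a \emph{nominee}, its only member with a real chance of winning. For pairs among three candidates it is due to Friedgut et al.\ \cite{fkkn}. We borrow their use of positive correlation.

\begin{lemma}\label{nominee}
For every nonempty $T\subseteq\CC$ there is a $T$-valued function $g_T$, depending only on the voters' rankings of $T$, such that $\Pr(f\in T,\ f\ne g_T)\le2\sqrt\delta$.
\end{lemma}
\begin{proof}
For $0\le i\le n$, draw two uniform profiles $\sigma,\sigma'$ as follows, independently across voters. The two ballots of a voter $j\le i$ agree on $T$ and are independent given their ranking of $T$. The two ballots of a voter $j>i$ are equal. Let $\beta_i$ be the probability that the two winners are distinct elements of $T$. Then $\beta_0=0$.

To compare $\beta_{i-1}$ with $\beta_i$, replace $f$ by $f_i$ in both, at a total cost of $4\Pr(f\neq f_i)$. Condition on the other voters' ballots and on voter $i$'s ranking of $T$. This fixes her two menus $O,O'$. The event is impossible unless $O\cap T$ and $O'\cap T$ have distinct best elements $y,y'$. In that case it says that $y$ beats $O\setminus T$ in $\sigma_i$ and $y'$ beats $O'\setminus T$ in $\sigma_i'$.

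Put $k=|O\setminus T|$ and $k'=|O'\setminus T|$. The conditional probability of the event is at least $\E[u_{iy}^ku_{iy'}^{k'}]$ for equal ballots. It is $\E[u_{iy}^k]\,\E[u_{iy'}^{k'}]$ for conditionally independent ballots. Here $u_{iy}$ and $u_{iy'}$ are two uniform order statistics, so the smaller is the larger times an independent factor. Hence the first quantity is at least the second. Summing over $i$ gives $\beta_n\le4\delta$.

For $x\in T$, let $p_x$ be the probability that $f=x$ given the rankings of $T$. Let $g_T$ maximize $p_x$, and put $e=\sum_xp_x-\max_xp_x$. Then $e^2\le\sum_{x\ne y}p_xp_y$, so $(\E e)^2\le\beta_n\le4\delta$. \qed
\end{proof}

The second lemma is an average form of the monotonicity condition of \cite{ms}. Its proof is the usual one for the Efron--Stein inequality.

\begin{lemma}\label{contour}
$\sum_{x\in\CC}\|(I-P_x)\one[f=x]\|^2\le2\delta$.
\end{lemma}
\begin{proof}
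We have $P_x=\prod_iP_{x,i}$, where $P_{x,i}$ acts on row $i$ only. These orthogonal projections commute, so $I-P_x\preceq\sum_i(I-P_{x,i})$. The function $\one[f_i=x]$ is fixed by $P_{x,i}$. Thus the sum is at most $\sum_i\sum_x\|\one[f=x]-\one[f_i=x]\|^2\le2\delta$. \qed
\end{proof}

\subsection{Rules with a Large Menu}
A function fixed by both $P_a$ and $P_b$ need not be constant, as majority between $a$ and $b$ shows. A third candidate removes all such functions, uniformly in $n$ and $m$.

\begin{lemma}\label{poincare}
For distinct candidates $a,b,c$ and every square-integrable $h(u)$,
\[\Var h\le243\sum_{x\in\{a,b,c\}}\|(I-P_x)h\|^2 .\]
\end{lemma}

\begin{proposition}\label{large}
For each voter $i$, either $\Pr(|O_i|\ge3)\le C\delta$, or $f$ differs from a dictatorship of $i$ with probability at most $C\delta$.
\end{proposition}
\begin{proof}
For nonempty sets $B,B'$, let $\Delta_x(B,B')$ be the probability that, under a uniform order, $x$ is the top of exactly one of them. Draw two copies of the rows other than $i$, conditionally independent given the information retained by $P_x$. Let $B,B'$ be the resulting menus of $i$, and write $\E_x$ for the expectation. Since $P_{x,i}$ fixes $\one[f_i=x]$, Lemma~\ref{contour} and the triangle inequality give
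\begin{equation}\label{eq:delta}
\sum_x\E_x\Delta_x(B,B')=2\sum_x\|(I-P_x)\one[f_i=x]\|^2\le16\delta .
\end{equation}

For an ordered triple of distinct candidates, let $p_{abc}(B)$ be the probability that $a,b,c$ are, in order, the best three elements of $B$. It equals $1/(k(k-1)(k-2))$ if $a,b,c\in B$ and $|B|=k$, and it is zero otherwise. We claim that
\begin{equation}\label{eq:triple}
\sum_{b,c}|p_{abc}(B)-p_{abc}(B')|\le9\Delta_a(B,B').
\end{equation}
This is immediate if $B=B'$ or $a\notin B\cap B'$. Otherwise let $U=|B\cup B'|\ge2$ and $s=|B\triangle B'|$. Then
\[\Delta_a=\frac1{|B|}+\frac1{|B'|}-\frac2U\ge\frac s{U^2}.\]
Use the same random order for both sets. If $a$ is the top of both, their top triples can differ only when the second or third element of $B\cup B'$ lies in $B\triangle B'$. So the left side of \eqref{eq:triple} is at most $\Delta_a+\frac2U\cdot\frac{2s}{U-1}\le9\Delta_a$.

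Let $h_{abc}=\sqrt{p_{abc}}$. The vector $h(B)=(h_{abc}(B))_{a,b,c}$ has length one if $|B|\ge3$ and is zero otherwise. From $(\sqrt p-\sqrt{p'})^2\le|p-p'|$, \eqref{eq:delta} and \eqref{eq:triple}, we get
\[\sum_{a,b,c}\|(I-P_a)h_{abc}(O_i)\|^2\le72\delta .\]
Since $h_{abc}$ is symmetric in its indices, Lemma~\ref{poincare} yields $\sum_{a,b,c}\Var h_{abc}(O_i)\le C\delta$. Comparing $O_i$ with an independent copy, we find a fixed nonempty set $H$ with $\E|h(O_i)-h(H)|^2\le C\delta$.

If $|H|\le2$, this says that $\Pr(|O_i|\ge3)\le C\delta$. Suppose $|H|\ge3$. For $|B|\ge3$ and $j=|B\cap H|$, the inner product of $h(B)$ and $h(H)$ is at most $j/\sqrt{|B||H|}$. Hence
\[|h(B)-h(H)|^2\ge2-\frac j{|B|}-\frac j{|H|}\ge\frac{|B\triangle H|}{|B\cup H|}=\Pr(\tp_{\sigma_i}B\ne\tp_{\sigma_i}H).\]
For $|B|\le2$ the left side equals $1$, so it again bounds this probability. Therefore $\Pr(f\ne\tp_{\sigma_i}H)\le\delta+C\delta$. \qed
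\end{proof}

\subsection{Rules with Small Menus}\label{sec:small}
Throughout this subsection we assume that
\begin{equation}\label{eq:small}
\Pr(|O_i|\ge3)\le C\delta\quad\text{for every voter }i.
\end{equation}
We first reduce to Arrow's theorem, as in \cite{fkkn}. A cycle among three nominees could be hidden by a fourth candidate who wins. We exclude this by a reverse hypercontractive estimate, a tool brought to these problems in \cite{mossel,mr}.

\begin{lemma}\label{reverse}
There is an absolute $s\in(0,1)$ with the following property. Let $a,b,c$ be distinct. If an event $A$ does not depend on columns $b,c$, and an event $Z$ depends only on the rankings of $\{a,b,c\}$, then $\Pr(A)\Pr(Z)\le\Pr(A\cap Z)^s$.
\end{lemma}

\begin{proposition}\label{third}
If three candidates each win with probability at least $\theta$, then $\theta\le C\delta^\gamma$.
\end{proposition}
\begin{proof}
Let $T=\{a,b,c\}$ be these candidates. We may assume $\theta\ge4\sqrt\delta$. The nominees of the three pairs form a tournament $\Gamma$. Let $Z$ be the event that $\Gamma$ is cyclic. Outside an event of probability $6\sqrt\delta$, a winner in $T$ beats both other members of $T$ in $\Gamma$.

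Let $A=\{g_{\CC\setminus\{b,c\}}=a\}$. By Lemma~\ref{nominee}, $\Pr(A)\ge\theta/2$ and $\Pr(A,\ f\notin T)\le2\sqrt\delta$. Thus $\Pr(A\cap Z)\le8\sqrt\delta$, and Lemma~\ref{reverse} gives $\Pr(Z)\le C\delta^{s/2}/\theta$. Let $\Gamma'$ be the ranking supplied by (F1). Then
\[\Pr(f\in T,\ f\text{ is not first in }\Gamma')\le\xi:=C(\delta^{s/2}/\theta)^{1/3}+6\sqrt\delta .\]
If some member of $T$ is never first in $\Gamma'$, then $\theta\le\xi$.

Otherwise $\Gamma'$ is the ranking of a voter $i$ or its reverse. By \eqref{eq:small}, with probability at least $\theta-C\delta$ the menu $O_i$ contains $a$ and at most one other candidate. Such a menu misses $b$ or $c$, say $b$. With conditional probability at least $1/6$, voter $i$ puts $a$ first in $O_i$ and below $b$. With conditional probability at least $1/6$, she puts $a$ first in $O_i$ and above $b$. So for either choice of $\Gamma'$ we have $(\theta-C\delta)/6-\delta\le\xi$. In all cases $\theta\le C\delta^{s/8}$. \qed
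\end{proof}

Next we treat the candidates who rarely win. Let $\ell(v)=\ln(v/(1-v))$, and fix $w=10^{-4}$ and $d=10^5$. For a set $S$ of columns and $t\in(0,1)^n$, let $\Pi_t$ be conditional expectation of functions of $u^S$ given the bits $\one[u_{is}>t_i]$. The following lemma says that comparisons with random thresholds cannot recognize a small set.

\begin{lemma}\label{smallset}
Let $0<q\le1/2$, and let $t\in(0,1)^n$ be a random vector, possibly with dependent coordinates. Suppose that for all $i$ and all real $z$,
\[\Pr(|\ell(t_i)-z|\le w)\le9w,\qquad\Pr(t_i\notin[q,1-q])\le\frac1{30d}.\]
Then every fixed set $W$ of values of $u^S$ with $\mu(W)\le(q/9)^d/900$ satisfies $\E_t\|\Pi_t\one_W\|^2\le\mu(W)/10$.
\end{lemma}

\begin{proposition}\label{light}
If every candidate in $L\subseteq\CC$ wins with probability at most $\theta$, then $\Pr(f\in L)\le C(\theta+\delta)^\gamma$.
\end{proposition}
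The idea is to split part of $L$ into small blocks. When exactly two blocks can defeat the remaining candidates, one of the two wins, so on average a block wins half of these contests. Lemma~\ref{smallset} will show that it wins about a tenth of them at most.
\begin{proof}
Let $\lambda=\Pr(f\in L)>0$, and put
\[\kappa=\frac{\lambda^2}{40},\qquad q=\frac{\kappa^5}{(10^4d)^2},\qquad\eta=10^{-8}\kappa^3(q/9)^{2d}.\]
It suffices to derive a contradiction from $\theta+\delta\le\kappa^{C_0}$, for a large absolute $C_0$. We write $\negl$, and say \emph{negligible}, for a quantity bounded by $C\kappa^{-C}(\theta+\delta)^\gamma$ with constants independent of $C_0$. Since $\kappa\le1/40$, choosing $C_0$ last makes these quantities smaller than any prescribed power of $\kappa$.

\smallskip\noindent\emph{Step 1: a set whose own columns matter.}
Partition $L$ into $S,S'$, each winning with probability at least $\lambda/3$. Starting from $u^{(0)}=u$, obtain $u^{(1)},u^{(2)},u^{(3)}$ by resampling in turn the columns in $S$, in $S'$ and in $\CC\setminus L$. Let $x_k=f(u^{(k)})$. By independence, $\Pr(x_0\in S,\ x_3\in S')\ge\lambda^2/9$. This event implies one of
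\[\{x_0\in S,\,x_1\notin S\},\quad\{x_1\notin S',\,x_2\in S'\},\quad\{x_1\in S,\,x_2\notin L\},\quad\{x_2\in S,\,x_3\in S'\}.\]
The last two have probability at most $4\sqrt\delta$ each, by Lemma~\ref{nominee} for $\CC\setminus S'$ and for $L$. So one of the first two has probability at least $2\kappa$. After exchanging the names $S,S'$ if needed, we have $\E[\zeta(1-\zeta)]\ge2\kappa$, where $T=\CC\setminus S$ and $\zeta=\Pr(f\in S\mid u^T)$. In particular $T\neq\emptyset$, and
\begin{equation}\label{eq:zeta}
\Pr(\kappa\le\zeta\le1-\kappa)\ge\kappa .
\end{equation}

\smallskip\noindent\emph{Step 2: fixing the other columns.}
Partition $S$ into $r\le3/\eta$ blocks $S_j$ with $\Pr(f\in S_j)\le\eta$. Let $X_j=\one[f\in S_j]$ and $y_j=g_{\CC\setminus S_j}$, and let $t^j$ be the column of $y_j$. Both $y_j$ and $t^j$ are determined by the columns outside $S_j$. Let $\Pi_{t^j}$ act on $u^{S_j}$ with those columns fixed.

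The function $\sum_x\one[y_j=x]\,P_x\one[f=x]$ is fixed by $\Pi_{t^j}$. By Lemma~\ref{contour}, its squared distance from $\one[f=y_j]$ is at most $2\delta$. By Lemma~\ref{nominee}, $\one[f=y_j]\ne1-X_j$ with probability at most $2\sqrt\delta$. Hence $\E(X_j-\Pi_{t^j}X_j)^2\le C\sqrt\delta$. It follows that
\[Y=\sum_i\one[f\ne f_i]+\sum_{T'}\one[f\in T',\ f\ne g_{T'}]+\sum_j(X_j-\Pi_{t^j}X_j)^2\]
has negligible mean, where $T'$ ranges over the $2r+1$ sets $S$, $T\cup S_j$ and $\CC\setminus S_j$.

Let $\pi=\Pr(f\in S\mid u^S)$. With $0/0=0$, we have $\E[\one[f\in S]/\pi]\le1$. By \eqref{eq:zeta} and Markov's inequality, we can fix a value of $u^T$ for which the conditional law $\Pr'$ satisfies
\[\kappa\le{\Pr}'(f\in S)\le1-\kappa,\qquad\E'Y=\negl,\qquad\E'[\one[f\in S]/\pi]\le3/\kappa .\]
For every event $F$ determined by $u^S$, the Cauchy--Schwarz inequality gives
\[{\Pr}'(f\in S,\,F)^2\le(3/\kappa)\,\E[\pi\one_F]=(3/\kappa)\Pr(f\in S,\,F).\]
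We apply this to $F=\{g_S\in S_j\}$ and to $F=\{u_{i,g_S}\notin[q,1-q]\}$. Given $O_i$, the entry $u_{i,f_i}$ is the maximum of $|O_i|$ uniform variables. So \eqref{eq:small} gives $\Pr(u_{if}\notin[q,1-q])\le3q+C\delta$. We obtain, for all $j$ and $i$,
\begin{equation}\label{eq:cond}
{\Pr}'(f\in S_j)\le3\sqrt{\eta/\kappa},\qquad{\Pr}'(f\in S,\ u_{if}\notin[q,1-q])\le4\sqrt{q/\kappa}.
\end{equation}

\smallskip\noindent\emph{Step 3: contests between two blocks.}
Let $W_j=\{g_{T\cup S_j}\in S_j\}$ and $\mu_j=\Pr'(W_j)$. With $u^T$ fixed, $W_j$ depends only on $u^{S_j}$, so these events are independent. Outside a negligible event, $f\in S_j$ implies $W_j$, and $f\in T$ implies that no $W_j$ occurs. Therefore $\prod_j(1-\mu_j)\ge\kappa/2$ and $\sum_j\mu_j\ge\kappa/2$. Outside the same event, if only $W_j$ occurs then $f\in S_j$. By \eqref{eq:cond},
\[\mu_j\le7\sqrt{\eta/\kappa^3}\le(q/9)^d/900 .\]

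Choose a set $J$ of indices with $\Lambda:=\sum_{j\in J}\mu_j\in[\kappa/4,\kappa/2]$, and let $S_J=\bigcup_{j\in J}S_j$. Let $\Pr''$ be $\Pr'$ conditioned on the failure of all $W_j$ with $j\notin J$. Then $\Pr''\le(2/\kappa)\Pr'$, so $\E''Y=\negl$. The entries of $u^{S_J}$ remain uniform and independent of each other and of the other columns. Also $\Pr''(f\in S_J)\le\Lambda+\negl$.

For $j\in J$, let $N_j$ be the event that exactly one $W_k$ with $k\in J\setminus\{j\}$ occurs. Then $\Pr''(N_j)\ge(\Lambda-\mu_j)(1-\Lambda)\ge\Lambda/2$. The quantity
\[\Sigma:=\sum_{j\in J}\mu_j{\Pr}''(N_j)\ge\kappa^2/32\]
is twice the probability that exactly two of the events occur. In that case the winner lies in one of the two blocks, up to a negligible error. Hence
\begin{equation}\label{eq:half}
\sum_{j\in J}{\Pr}''(f\in S_j,\ W_j,\ N_j)\ge\Sigma/2-\negl .
\end{equation}

\smallskip\noindent\emph{Step 4: the law of the thresholds.}
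We check that $t^j$, conditioned on $N_j$, satisfies the hypotheses of Lemma~\ref{smallset}. The event $W_j$ is independent of $(N_j,t^j)$ and has probability below $1/2$. On $N_j\setminus W_j$ we have $f=y_j\in S_J$, up to a negligible event. So for every voter $i$ and every Borel set $V$,
\begin{equation}\label{eq:thr}
{\Pr}''(t^j_i\in V\mid N_j)\le(4/\Lambda)\,{\Pr}''(f\in S_J,\ u_{if}\in V)+\negl .
\end{equation}
If $V$ is the complement of $[q,1-q]$, then \eqref{eq:cond} bounds the right side by $128\sqrt{q/\kappa^5}+\negl\le1/(30d)$.

Now let $V=\{v:|\ell(v)-z|\le w\}$. Condition on all entries except $u_{is}$, $s\in S_J$. This fixes $O_i$; suppose $k=|O_i\cap S_J|\ge1$. We have $f_i\in S_J$ exactly when the maximum $U$ of the $k$ corresponding entries exceeds a fixed number $v_0$, and then $u_{i,f_i}=U$. The density of $\ell(U)$ at $\ell(v)$ is $kv^k(1-v)$, which is at most $1-v^k=\Pr(U>v)$. Hence $\Pr(U\in V,\,U>v_0)\le2w\Pr(U>v_0)$. Averaging gives $\Pr''(f\in S_J,\,u_{if}\in V)\le2w\Lambda+\negl$. So the right side of \eqref{eq:thr} is at most $9w$.

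\smallskip\noindent\emph{Step 5: the contradiction.}
Fix the columns outside $S_j$ and work in $L^2(u^{S_j})$. Drop the index $j$, write $\Pi=\Pi_{t^j}$, and put $e=\|X-\Pi X\|$ and $e'=\langle X,1-\one_W\rangle$. Since $\|X\|^2=\langle X,\one_W\rangle+e'$,
\[\langle X,\one_W\rangle\le\langle X,\Pi\one_W\rangle+e\le\tfrac12\big(\langle X,\one_W\rangle+e'\big)+\tfrac12\|\Pi\one_W\|^2+e .\]
Thus $\langle X,\one_W\rangle\le\|\Pi\one_W\|^2+e'+2e$. Both $\E''e$ and $\E''e'$ are negligible, because $\E''Y$ is. Integrating over $N_j$ and using Lemma~\ref{smallset}, we get
\[{\Pr}''(f\in S_j,\ W_j,\ N_j)\le\mu_j{\Pr}''(N_j)/10+\negl .\]
Sum over the at most $3/\eta$ indices in $J$ and compare with \eqref{eq:half}. This shows that $\Sigma$ is negligible, contradicting $\Sigma\ge\kappa^2/32$. \qed
\end{proof}

\begin{proposition}\label{duple}
If $\Pr(f\notin\{a,b\})=\lambda$ for two candidates $a\neq b$, then $\dist(f)\le3\lambda+6\sqrt\delta$.
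\end{proposition}
\begin{proof}
Let $z_i=\one[a\succ_ib]$, $F(z)=\Pr(f=a\mid z)$ and $F_i(z)=\Pr(f_i=a\mid z)$. Swapping $a$ and $b$ in ballot $i$ shows that $F_i$ is nondecreasing in $z_i$. Also $\E|F-F_i|\le\Pr(f\ne f_i)$. Hence
\[\sum_i\E\big(F(z^{i\to0})-F(z^{i\to1})\big)_+\le2\delta .\]
Let $G_v=\one[F>v]$ with $v$ uniform in $(0,1)$. By (F2), its expected distance from the nondecreasing functions is at most $2\delta$. Its expected distance from $\one[f=a]$ is
\[2\,\E[F(1-F)]\le2\Pr\big(\one[f=a]\ne\one[g_{\{a,b\}}=a]\big)\le2\lambda+4\sqrt\delta,\]
since $g_{\{a,b\}}$ is a function of $z$. So some nondecreasing $G$ is within $2\lambda+6\sqrt\delta$ of $\one[f=a]$. The duple defined by $G$ has the required distance from $f$. \qed
\end{proof}

\subsection{Arbitrary Voting Rules}
\begin{theorem}\label{main}
There are absolute constants $C,\gamma>0$ such that, for all $n$ and $m$, every menu system for a rule $f:\LL^n\to\CC$ has defect at least $\gamma\dist(f)^C$. In particular, under IC,
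\[M(f)\ge\gamma\dist(f)^C .\]
\end{theorem}
\begin{proof}
It suffices to show that a defect of at most $\delta\in(0,1]$ implies $\dist(f)\le C\delta^\gamma$. We may assume $m\ge2$ and, by Proposition~\ref{large}, that \eqref{eq:small} holds. Let $a,b$ be the two most likely winners. By Proposition~\ref{third}, every other candidate wins with probability at most $C\delta^\gamma$. Proposition~\ref{light} then gives $\Pr(f\notin\{a,b\})\le C\delta^\gamma$, with new constants. Now apply Proposition~\ref{duple}. \qed
\end{proof}
No such bound can tend to infinity with $n$ or $m$, because a rule that reads only two ballots has $M(f)\le2$. The freedom to choose the menus makes the theorem algorithmic.

\begin{corollary}\label{sampling}
Suppose $\dist(f)\ge\varepsilon>0$, and let $\delta_0=\gamma\varepsilon^C\le1$ be the bound of Theorem~\ref{main}. Let each voter, knowing the other ballots, evaluate $f$ on $\lceil2nm/\delta_0\rceil$ uniformly random ballots of her own. The expected number of voters who find a manipulation is at least $\delta_0/4$.
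\end{corollary}
\begin{proof}
Take $O_i=\{x:\Pr(f=x\mid\sigma_{-i})\ge\delta_0/(2nm)\}$. This set is nonempty, and $\Pr(f\notin O_i)\le\delta_0/(2n)$. By Theorem~\ref{main}, $\sum_i\Pr(f\in O_i,\ f\ne f_i)\ge\delta_0/2$. On the $i$th of these events, voter $i$ prefers $f_i(\sigma)$ to the winner. One of her trials elects $f_i(\sigma)$ with probability at least $1-1/e$. \qed
\end{proof}
Thus, for fixed $n$ and $\varepsilon$, a rule whose winner is computable in polynomial time can be manipulated in polynomial time on a fraction of the profiles that stays bounded away from zero as $m$ grows.

\begin{corollary}\label{charact}
Fix $n\ge1$. If anonymous rules $f_m$ for $n+1$ voters are asymptotically strategy-proof on candidates, then there are quota rules $g_m$ with $\Pr(f_m\ne g_m)\to0$.
\end{corollary}
\begin{proof}
By anonymity, $M(f_m)\le(n+1)(1-\alpha_n(f_m))\to0$. So $f_m$ is $o(1)$-close to a dictatorship or duple $g_m$. Then $g_m$ is $o(1)$-close to every rule obtained from it by permuting the voters. Two dictatorships of different voters over the same set $H$ differ with probability $1-1/|H|$. Hence, for large $m$, $g_m$ is a duple, possibly a constant one. Distinct duples on the same pair differ with probability at least $2^{-n-1}$. So $g_m$ is anonymous for large $m$. \qed
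\end{proof}
Every quota rule has $\alpha_n=1$. The corollary therefore identifies the anonymous asymptotically strategy-proof rules up to changes on a vanishing fraction of the profiles.

\subsection{Anonymous Rules and New Voters}
For anonymous rules without a frequent winner we now show more, namely that $\alpha_n$ tends to zero. Call nonempty sets $A(\tau)$, indexed by a domain $D\subseteq\LL$, \emph{compatible} if
\[\tp_\sigma A(\tau)=\tp_\tau A(\sigma)\qquad\text{for all }\sigma,\tau\in D .\]
The option sets of an anonymous strategy-proof two-voter rule on $D$ are compatible. In the next two proofs, $u,v\in(0,1)^{\CC}$ are single rows, identified with the orders they induce.

\begin{lemma}\label{scale}
If compatible sets satisfy $k\le|A(\tau)|<2k$ on $D$, then $\mu(D)\le Ck^{-\gamma}$.
\end{lemma}
\begin{proof}
We move almost every ballot into $D$ by a small perturbation and then apply Theorem~\ref{main}. Let $\eta$ be a small absolute constant, chosen at the end. We may assume that $\beta=\mu(D)>0$ and that $k$ is large, so that $1/m!\le\eta$.

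Let $(\tilde u,u)$ be the pair in (F4), and let $R=2(\eta\beta)^{-C_\eta}$. By (F4), the set of $\tilde u$ with $\Pr(u\in D\mid\tilde u)<1/R$ has measure less than $\eta$. Define a law $\nu$ by drawing $\tilde u$ uniformly outside this set, and then drawing $u$ given $\tilde u$, conditioned on $u\in D$. Its density with respect to the original law of the pair is at most $2R$. Under $\nu$, the law of $\tilde u$ is within $\eta$ of uniform in total variation.

Put $\theta=\eta^2/(4R)$ and $H=\{x:\nu(x\in A(u))\ge\theta\}$. Then $|H|\le2k/\theta$. For $u,v\in D$, let $y=\tp_uA(v)=\tp_vA(u)$. Put $t=k^{-3/4}$, and distinguish whether both $u_y$ and $v_y$ exceed $1-t$. For independent uniform $u,v$ this gives
\[\Pr(u,v\in D,\ y\in H)\le2(1-t)^k+|H|t^2 .\]
Now draw $(\tilde u,u)$ and $(\tilde v,v)$ independently from $\nu$. Then $y\in H$ with probability at most $CR^3k^{-1/2}$. If this bound exceeds $\eta$, then $\beta\le Ck^{-\gamma}$, as required. We assume that it does not, and derive a contradiction.

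Let $A'(v)=A(v)\setminus H$. For a set $B$, let $F_B$ be the event $\tp_uB\ne\tp_{\tilde u}B$, taken to be empty if $B$ is empty. Under the original law of $(\tilde u,u)$, we have $\Pr(F_B)\le2\eta$, because one of the two tops must have been resampled. Also $F_{B'\setminus B}$ is independent of $F_B$, so for nonempty $B'$,
\[\operatorname{Cov}(\one_{F_B},\one_{F_{B'}})\le\Pr(F_{B'}\triangle F_{B'\setminus B})\le2|B\cap B'|/|B'| .\]
Let $\phi(\tilde u,u)$ be the average of $\one_{F_{A'(v)}}$ over $v$ drawn from $\nu$. Each candidate lies in $A'(v)$ with probability less than $\theta$. Hence, under the original law, $\E\phi\le2\eta$ and $\Var\phi\le2\theta$. It follows that $\E_\nu\phi\le2\eta+\sqrt{4R\theta}=3\eta$. So with probability at least $1-7\eta$, both $A'(u)$ and $A'(v)$ are nonempty and
\[\tp_{\tilde u}A'(v)=y=\tp_{\tilde v}A'(u).\]

For each $\tau\in\LL$, draw two sets $B_1(\tau),B_2(\tau)$, all independently, from the law of $A'(u)$ under $\nu$ given that $\tilde u$ induces $\tau$. Use $\{c_1\}$ if the set is empty or the conditioning is undefined. Let $\sigma,\tau,\tau'$ be independent uniform orders. Then
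\[\Pr(\tp_\sigma B_2(\tau)\ne\tp_\tau B_1(\sigma))\le9\eta .\]
Each candidate lies in $B_j(\tau)$ with probability at most $\theta+2\eta\le3\eta$. So
\[\Pr(\tp_\sigma B_j(\tau)=\tp_\sigma B_j(\tau'))\le1/m!+3\eta\le4\eta\qquad(j=1,2).\]
Fix $B_1,B_2$ so that these three probabilities sum to at most $17\eta$.

The rule $f(\sigma,\tau)=\tp_\sigma B_2(\tau)$ has a menu system of defect at most $17\eta$. Resampling either ballot preserves its winner with probability at most $51\eta$. By Theorem~\ref{main}, the same holds for some dictatorship or duple, with $51\eta+C\eta^\gamma$ in place of $51\eta$, where $C,\gamma$ do not depend on $\eta$. But a dictatorship ignores one ballot, and a duple keeps its winner with probability at least $1/2$. This is a contradiction for small $\eta$. \qed
\end{proof}

\begin{theorem}\label{domains}
For compatible sets on any domain $D$ and any integer $k\ge1$, there is a set $H$ of at most $k$ candidates such that $\mu\{\tau\in D:A(\tau)\not\subseteq H\}\le Ck^{-\gamma}$.
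\end{theorem}
\begin{proof}
Let $K=k^{1/5}$ and $V=\{\tau\in D:|A(\tau)|\le K\}$. Compatibility passes to subdomains. Summing Lemma~\ref{scale} over dyadic sizes thus gives $\mu(D\setminus V)\le CK^{-\gamma}$.

Put $\theta=K^{-4}$, and let $H$ consist of the $x$ with $\mu\{\tau\in V:x\in A(\tau)\}\ge\theta$. Then $|H|\le K/\theta=k$. Let $V'=\{\tau\in V:A(\tau)\not\subseteq H\}$ and $\beta=\mu(V')$. For $v\in V'$ choose $y(v)\in A(v)\setminus H$.

Let $u,v$ be independent and uniform, and let $q=\beta^2/(2K)$. The function
\[\psi(u)=\Pr_v(v\in V',\ u_{y(v)}>1-q)\]
is a weighted sum of the independent indicators $\one[u_x>1-q]$. Its weights are less than $\theta$ and sum to $\beta$. So its mean is $q\beta$ and its variance is at most $\theta$. Therefore
\[\Pr(u,v\in V',\ u_{y(v)}>1-q)\ge q\beta^2-\sqrt\theta .\]
The part of this event in which a second element $x$ of $A(v)$ has $u_x>1-q$ has probability at most $Kq^2$. On the remaining part, $y(v)=\tp_uA(v)\in A(u)$ by compatibility. That part has probability at most $\theta$, since $y(v)\notin H$. Thus $\beta^4/(4K)=q\beta^2-Kq^2\le2\sqrt\theta$, and $\beta\le(8/K)^{1/4}$. \qed
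\end{proof}
In particular, an anonymous strategy-proof two-voter rule on any domain has at most $k$ outcomes once at most $Ck^{-\gamma}m!$ orders are removed from the domain.

\begin{theorem}\label{newvoter}
Let $n\ge1$, and let $f$ be an anonymous rule for $n+1$ voters that elects each candidate with probability at most $p$ under IC. Then
\[\alpha_n(f)\le2p^{\gamma/n}.\]
If $f$ is anonymous and Pareto efficient, then $\alpha_n(f)\le Cm^{-\gamma/n}$.
\end{theorem}
\begin{proof}
Let $G\subseteq\LL^n$ be the set of strategy-proof profiles, and assume $\alpha=\mu(G)>0$. Let $O(\sigma)$ be the option set of the new voter. Then $f(\sigma,\tau)=\tp_\tau O(\sigma)$ for all $\sigma\in G$ and all $\tau$. Fix $j$ and $\sigma_{-j}$. By anonymity, the sets $O(\tau,\sigma_{-j})$ are compatible on the domain $\{\tau:(\tau,\sigma_{-j})\in G\}$. Theorem~\ref{domains} gives sets $H_k(\sigma_{-j})$ of size at most $k$ such that
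\begin{equation}\label{eq:lists}
\mu\{\sigma\in G:O(\sigma)\not\subseteq H_k(\sigma_{-j})\}\le Ck^{-\gamma}.
\end{equation}

Take logarithms and entropies $\Ent$ to base $2$, and put $L=\log(2/\alpha)\ge1$. By \eqref{eq:lists}, there is $K$ with $\log K\le CL$ such that $G'=\{\sigma\in G:|O(\sigma)|\le K\}$ has measure at least $\alpha/2$. Let $\sigma$ be uniform in $G'$, and let $X$ be the candidate of least index in $O(\sigma)$. A uniform new ballot elects $X$ with probability at least $1/K$. Hence each value of $X$ is taken on at most $Kp\,(m!)^n$ profiles of $G'$, and
\begin{equation}\label{eq:entup}
\Ent(\sigma\mid X)\le n\log m!+\log(Kp).
\end{equation}

Let $Q$ be the least $i\ge0$ with $X\in H_{2^i}(\sigma_{-j})$. By \eqref{eq:lists}, $\Pr(Q>i)\le(2/\alpha)C2^{-\gamma i}$, so $\E Q\le CL$. Since $\Ent(Q)\le\E Q+1$, we get $\Ent(X\mid\sigma_{-j})\le\Ent(Q)+\E Q\le CL$. The chain rule, used as in Han's inequality, now gives
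\begin{align*}
\Ent(\sigma\mid X)&\ge\sum_{j=1}^n\Ent(\sigma_j\mid\sigma_{-j},X)\\
&=\sum_{j=1}^n\big(\Ent(\sigma)-\Ent(\sigma_{-j})-\Ent(X\mid\sigma_{-j})\big)\ \ge\ n\log m!-CnL .
\end{align*}
Together with \eqref{eq:entup}, this yields $\log(1/p)\le CnL$, which is the first claim.

An efficient rule elects $x$ only if $x$ is undominated. This has probability $\E(1-Z)^{m-1}$, where $Z=\prod_{i=1}^{n+1}(1-u_{ix})$. We have $(1-Z)^{m-1}\le\min\{1,1/(mZ)\}\le(mZ)^{-1/2}$ and $\E Z^{-1/2}=2^{n+1}$. So we may take $p=2^{n+1}/\sqrt m$, and the second claim follows. \qed
\end{proof}
For fixed $n$, the theorem gives $\alpha_n\to0$ for plurality, Borda and $k$-approval with $k=o(m)$, under any anonymous tie-breaking. It also applies to coalitions. If a profile is $c$-collusion-proof in the sense of \cite{dn}, then adding any $c-1$ ballots gives a strategy-proof profile. So the fraction of $c$-collusion-proof profiles is at most $\alpha_{n+c-1}$. The next proposition shows that the exponent in Theorem~\ref{newvoter} must be of order $1/n$, and that $\alpha_n\to0$ can fail when $n$ is of order $\log m$.

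\begin{proposition}\label{tight}
For each fixed $n\ge1$ and all large $m$, some anonymous Pareto efficient rule has $\alpha_n\ge m^{-1/n}/(20n)$. For all $n$ and $m$, some anonymous Pareto efficient rule has $\alpha_n\ge1-m2^{-n}$.
\end{proposition}

\section{Discussion and Future Work}
Under IC, the two limits of an election behave differently. Adding voters can make individual manipulation rare. Adding candidates to a fixed electorate cannot, unless the rule approaches a dictatorship or a duple. The one rule found in \cite{dn} to be asymptotically strategy-proof on candidates fits this picture. It is plurality with ties broken for the new voter, and it elects her favorite at almost every profile.

The use of new voters is essential for the convergence to zero in Theorem~\ref{newvoter}. Take three voters. If exactly one of them disagrees with the others about $c_1$ and $c_2$, elect her favorite. Otherwise use Borda with lexicographic tie-breaking. This rule is anonymous and Pareto efficient. When there is a dissenter, each of the other two voters can change the outcome only to the favorite of the third. So with probability at least $3/16-o(1)$, none of the three existing voters can manipulate.

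Several questions remain. We made no attempt to optimize the exponent in Theorem~\ref{main}, and its true value is presumably much smaller. Proposition~\ref{tight} suggests that the optimal bound for anonymous efficient rules may be $m^{-1/n+o(1)}$ for fixed $n$. Finally, our proofs depend on the independence of the ballots. They do not address the impartial scores culture of \cite{dn}.

\newpage
\appendix
\section{Appendix}

For $t\in(0,1)$, let $\chi_t(v)=(\one[v>t]-(1-t))/\sqrt{t(1-t)}$. This function has mean zero and norm one on $(0,1)$. For $t\le t'$, direct integration gives
\begin{equation}\label{eq:rho}
\rho(t,t'):=\langle\chi_t,\chi_{t'}\rangle=\sqrt{\frac{t(1-t')}{t'(1-t)}}=e^{-|\ell(t)-\ell(t')|/2}.
\end{equation}

\begin{proof}[of Lemma~\ref{poincare}]
Let $Q_{ab}$ be conditional expectation given the voters' preferences between $a$ and $b$. Its range lies in the ranges of $P_a$ and $P_b$. We first show that
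\begin{equation}\label{eq:angle}
\|P_aP_b-Q_{ab}\|\le2/3 .
\end{equation}

Suppose $n=1$, and let $z=\one[u_a>u_b]$. Take $\phi$ in the range of $P_a-Q_{ab}$ and $\psi$ in the range of $P_b-Q_{ab}$. Expand them over the subsets $K$ of $\CC\setminus\{a,b\}$:
\[\phi=\sum_K\phi_K(u_a,z)\prod_{s\in K}\chi_{u_a}(u_s),\qquad\psi=\sum_K\psi_K(u_b,z)\prod_{s\in K}\chi_{u_b}(u_s).\]
Then $\|\phi\|^2=\sum_K\|\phi_K\|^2$, and likewise for $\psi$. With $\rho=\rho(u_a,u_b)$, we have $\langle\phi,\psi\rangle=\sum_K\E[\phi_K\psi_K\rho^{|K|}]$.

By \eqref{eq:rho}, $\rho^2\le u_b/u_a$ if $z=1$, and $\rho^2\le(1-u_b)/(1-u_a)$ if $z=0$. Given $(u_a,z)$, the relevant ratio is uniform in $(0,1)$. So $\E[\rho\mid u_a,z]\le2/3$, and symmetrically $\E[\rho\mid u_b,z]\le2/3$. For $K\ne\emptyset$ this gives
\[|\E[\phi_K\psi_K\rho^{|K|}]|\le\big(\E[\phi_K^2\rho]\,\E[\psi_K^2\rho]\big)^{1/2}\le\tfrac23\|\phi_K\|\|\psi_K\| .\]

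The functions $\phi_\emptyset$ and $\psi_\emptyset$ have mean zero given $z$. Given $z$, they are functions of the minimum $X$ and the maximum $Y$ of two uniform variables. We have $\E[X^k\mid Y]=Y^k/(k+1)$ and $\E[Y^k\mid X]=(1+X+\dots+X^k)/(k+1)$. The composition of these two conditional expectations is self-adjoint, and it is triangular on polynomials with diagonal entries $(k+1)^{-2}$. Polynomials are dense, so its norm on mean-zero functions is $1/4$. Hence $|\E[\phi_\emptyset\psi_\emptyset]|\le\frac12\|\phi_\emptyset\|\|\psi_\emptyset\|$. Summing over $K$ gives $|\langle\phi,\psi\rangle|\le\frac23\|\phi\|\|\psi\|$, which is \eqref{eq:angle} for one voter.

Thus, for one voter, $P_aP_b$ is the orthogonal direct sum of the identity on the range of $Q_{ab}$ and an operator of norm at most $2/3$. Taking tensor powers proves \eqref{eq:angle} for all $n$.

Put $e_x=\|(I-P_x)h\|$. We have $\|h-P_aP_bh\|\le e_a+e_b$, so \eqref{eq:angle} gives
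\[\|h-Q_{ab}h\|\le e_a+e_b+\tfrac23\|h-Q_{ab}h\| .\]
Hence $\|h-Q_{ab}h\|\le3(e_a+e_b)$, and similarly $\|h-Q_{ac}h\|\le3(e_a+e_c)$. The bits $\one[a\succ_ib]$ and $\one[a\succ_ic]$ have correlation $1/3$, so tensoring gives $\|Q_{ab}Q_{ac}-\E\|\le1/3$. The same argument now yields
\[\|h-\E h\|\le\tfrac32\big(\|h-Q_{ab}h\|+\|h-Q_{ac}h\|\big)\le9(e_a+e_b+e_c).\]
Squaring proves the lemma. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{reverse}]
For one voter, let $v=u_a$ and let $\tau$ be her ranking of $\{a,b,c\}$. Write $\|F\|_s=(\E F^s)^{1/s}$, also for negative $s$. We show that, for a small absolute $s>0$ and all nonnegative $F,G$,
\begin{equation}\label{eq:rev}
\E[F(v)G(\tau)]\ge\|F\|_s\|G\|_s .
\end{equation}
Applying \eqref{eq:rev} to one voter at a time extends it to $n$ voters. Take $G=\one_Z$, and let $F$ be the probability of $A$ given column $a$. The left side is then $\Pr(A\cap Z)$. Since $F^s\ge F$, the lemma follows.

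To prove \eqref{eq:rev}, we may assume by scaling and continuity that $\max G=1$ and $\min G=e^{-z}>0$. Let $\bar G(v)=\E[G\mid v]$ and $s'=s/(1-s)$, with $s\le1/5$. By the reverse H\"older inequality, it suffices to show $\|\bar G\|_{-s'}\ge\|G\|_s$.

Given $v$, each of the six rankings has probability at least $\omega(v)=\min\{v,1-v\}^2/2$. Since $\E\,\omega^{-1/4}<\infty$, we can define an absolute $z_0>0$ by $\|\omega\|_{-1/4}=e^{-z_0/12}$. Then $\|\bar G\|_{-s'}\ge e^{-z_0/12}$. If $z\ge z_0$ and $s\le1/z_0$, then
\[\E G^s\le1-(1-e^{-sz_0})/6\le1-sz_0/12 ,\]
so $\|G\|_s\le e^{-z_0/12}$, as required.

Now let $z\le z_0$. Both $\ln G$ and $\ln\bar G$ lie in $[-z,0]$. Hoeffding's lemma gives
\[\ln\|G\|_s\le\E\ln G+sz^2/8,\qquad\ln\|\bar G\|_{-s'}\ge\E\ln\bar G-s'z^2/8 .\]
The second derivative of $\ln$ is at most $-1$ on $(0,1]$. Hence
\[\E\ln\bar G-\E\ln G\ge\tfrac12\E\Var(G\mid v)\ge\tfrac12\E[\omega^2](1-e^{-z})^2\ge\gamma z^2 .\]
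Choosing $s$ so small that $s+s'\le8\gamma$ completes the proof. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{smallset}]
Let $\beta=\mu(W)$. Write $\one_W=\sum_Kh_K$ for the orthogonal (Hoeffding) decomposition over sets $K$ of entries of $u^S$. Thus $\sum_K\|h_K\|^2=\beta$. The functions $\chi_{t,K}=\prod_{(i,s)\in K}\chi_{t_i}(u_{is})$ form an orthonormal basis of the range of $\Pi_t$. So
\[\|\Pi_t\one_W\|^2=\sum_K\langle\one_W,\chi_{t,K}\rangle^2=\sum_K\langle h_K,\chi_{t,K}\rangle^2 .\]
We split the sum into three parts, each with expectation at most $\beta/30$.

First suppose $|K|>d$. Let $t'$ be an independent copy of $t$. By \eqref{eq:rho} and the inequality of arithmetic and geometric means,
\[\E\langle\chi_{t,K},\chi_{t',K}\rangle^2\le\max_i\E\,e^{-|K|\,|\ell(t_i)-\ell(t_i')|}\le9w+e^{-dw}\le10^{-3}.\]
The left side is $\|\E[\chi_{t,K}\otimes\chi_{t,K}]\|^2$. Therefore
\[\E\langle h_K,\chi_{t,K}\rangle^2=\big\langle h_K\otimes h_K,\ \E[\chi_{t,K}\otimes\chi_{t,K}]\big\rangle\le\|h_K\|^2/30 .\]

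Next, call row $i$ \emph{extreme} if $t_i\notin[q,1-q]$. A fixed $K$ with $|K|\le d$ meets an extreme row with probability at most $1/30$. Such terms contribute at most $\beta/30$ in expectation.

Finally fix $t$, and let $\phi=\sum_K\langle\one_W,\chi_{t,K}\rangle\chi_{t,K}$, summed over the $K$ with $|K|\le d$ that meet no extreme row. By H\"older's inequality and (F3),
\[\|\phi\|^2=\langle\one_W,\phi\rangle\le\beta^{3/4}\|\phi\|_4\le\beta^{3/4}(9/q)^{d/4}\|\phi\| .\]
So this part equals $\|\phi\|^2\le(9/q)^{d/2}\beta^{3/2}\le\beta/30$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{tight}]
Let $\varphi:\LL^{n-1}\to\CC$ be symmetric. Say that $\sigma\in\LL^n$ has \emph{anchor} $x$ if $x$ is undominated in $\sigma$ and $\varphi(\sigma_{-j})=x$ for every $j$. Given $n+1$ ballots, elect the anchor of any $n$ of them that have one. If there is none, use Borda with lexicographic tie-breaking. Two sets of $n$ of the ballots share $n-1$ ballots, so their anchors agree and the rule is well defined. It is anonymous and Pareto efficient. Every profile with an anchor is strategy-proof, since the new voter cannot affect the winner.

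Take $\varphi\equiv c_1$. A profile then has an anchor unless $c_1$ is dominated, which has probability at most $m2^{-n}$. This proves the second claim. For $n=1$ the same rule has $\alpha_1\ge1/m$, which proves the first claim in that case.

For $n\ge2$, let $k=\lfloor m(4m)^{-1/n}\rfloor$ and $s=k/m$. Say that a voter \emph{likes} her best $k$ candidates. Let $\varphi$ select the candidate of least index who is liked by all $n-1$ voters, or $c_1$ if there is none. Put $m'=\lceil1/(4ns^{n-1})\rceil$, which is at most $m$ for large $m$.

For $x$ among the first $m'$ candidates, let $F_x$ be the following event: all $n$ voters like $x$, no other candidate is liked by all of them, and no candidate of smaller index is liked by $n-1$ of them. On $F_x$, the profile has anchor $x$. Given that all voters like $x$, they like any other fixed candidate independently, each with probability at most $s$. A union bound gives
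\[\Pr(F_x)\ge s^n\big(1-ms^n-(m'-1)ns^{n-1}\big)\ge s^n/2 .\]
The events $F_x$ are disjoint. Hence $\alpha_n\ge m's^n/2\ge s/(8n)\ge m^{-1/n}/(20n)$ for large $m$. \qed
\end{proof}

\end{document}
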